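# Variance Adaptation Without Smoothness or Step Size Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

The SVAG method shortens each coordinate of a stochastic gradient according to its relative variance. Balles and Hennig proved an $\mathcal O(1/t)$ rate for smooth, strongly convex objectives, using the step size $1/L$ and factors computed from the true gradient. Are these exact factors the right target? We show that factors computed from running means achieve guarantees that the exact ones cannot. They give the $\mathcal O(1/t)$ rate for *every* constant step size, uniformly over all later iterates. If the noise has all moments, smoothness can be dropped: the squared distance and the suffix-averaged error remain $\mathcal O(1/t)$. For smooth problems with such noise, we obtain a dimension-free asymptotic constant. At step size $1/\mu$, it is minimax optimal up to a universal factor for the suffix average, and up to a logarithm of the condition number for the last iterate. Exact factors lose the full condition number at every step size.

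## 1 Introduction

Consider minimizing $f\colon\mathbb R^d\to\mathbb R$, with minimizer $\theta_*$ and minimum $f_*$. At the iterate $\theta_t$ we observe a stochastic gradient $g_t$ with mean $\nabla f_t$ and element-wise variances $\sigma_{t,i}^2$. Balles and Hennig (2018) proposed the *Stochastic Variance-Adapted Gradient* (SVAG) update

$$
\theta_{t+1}=\theta_t-\alpha\,\gamma_t\odot g_t,\qquad \gamma_{t,i}=\frac{\nabla f_{t,i}^2}{\nabla f_{t,i}^2+\sigma_{t,i}^2}. \tag{1}
$$

Their Theorem 1 assumes that $f$ is $\mu$-strongly convex and $L$-smooth, that $\alpha=1/L$, and that $\sum_i\sigma_{t,i}^2\le c_v\|\nabla f_t\|^2+M_v$. It concludes that $\mathbf E[f(\theta_t)-f_*]\in\mathcal O(1/t)$. In its proof, the noise contributes $LM_v/(2\mu^2)$ to the constant. The factors in (1) require the true gradient, and the theorem does not cover estimates of them.

*Notation:* Time starts at $t=1$, and $\theta_1$ is deterministic. We write $\mathbf E_t$ for expectation given the history before $g_t$ is drawn. Products, quotients and powers of vectors are element-wise, and inner products are written $a^Tb$. The Euclidean norm is $\|\cdot\|$, and $\|X\|_q=(\mathbf E|X|^q)^{1/q}$ for a scalar random variable $X$. The suffix average $\bar\theta_t$ is the mean of $\theta_s$ over $t/2<s\le t$.

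### 1.1 A Different View of Estimated Factors

We study the following method, with constants $\alpha,\varepsilon>0$ and $S_0=V_0=0$:

$$
\begin{gathered}
S_t=S_{t-1}+g_t,\qquad V_t=V_{t-1}+g_t^2+\varepsilon^2,\qquad w_t=tV_t,\\
\theta_{t+1}=\theta_t-\alpha u_t,\qquad u_t=\frac{S_t^2}{w_t}\,g_t .
\end{gathered} \tag{2}
$$

Its factor is $m_t^2/(v_t+\varepsilon^2)\le 1$, where $m_t$ and $v_t$ are the running means of the gradients and their squares. This is the implementation in §C.1 of Balles and Hennig (2018) in the limit $\beta\to1$, with an offset added and the variance bias correction omitted. It uses one stochastic gradient per step and stores two extra vectors.

Our analysis never shows that this factor is close to $\gamma_t$. It uses instead that $S_t^2g_t$ is nearly the increment of $S_t^3/3$. Define

$$
y_t=\theta_{t+1}+\frac{\alpha S_t^3}{3w_t},\qquad \Delta_t=\frac1{w_{t-1}}-\frac1{w_t}\ge0 .
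$$

Since $S_t^3-S_{t-1}^3=3S_t^2g_t-(2S_t+S_{t-1})g_t^2$, for $t\ge2$ we have

$$
y_t-y_{t-1}=-\frac\alpha3\Big[S_{t-1}^3\Delta_t+(2S_t+S_{t-1})\frac{g_t^2}{w_t}\Big]. \tag{3}
$$

The iterate is therefore a slowly moving center minus a monotone function of the gradient sum. This is the structure of dual averaging (Nesterov, 2009), a method that does not rely on smoothness.

### 1.2 Overview

Section 2 identifies three limits of the exact factors: a suboptimal constant, divergence at large step sizes, and failure at kinks. Section 3 shows that (2) overcomes all three. Proofs are in the supplementary material.

### 1.3 Related Work

The ratio $m_t^2/v_t$ goes back to Schaul et al. (2013), who combine it with curvature estimates. Yehudai et al. (2023) estimate a scalar analogue from several gradients per step and study nonconvex problems. Jiang and Xiao (2025) analyze related coordinate-wise rules, with convergence to a neighborhood when moments are estimated. The $\mathcal O(1/t)$ rate in Jiang and Xiao (2026) uses steps $\alpha/(t+1)$ with $\alpha>1/(2\mu)$.

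Several other methods avoid knowledge of $\mu$. Iterate averaging attains $\mathcal O(1/t)$ under second-order regularity (Polyak and Juditsky, 1992; Moulines and Bach, 2011). Exponential schedules attain $\mathcal O(\log^2T/T)$ on smooth problems with a known horizon $T$ (Vaswani et al., 2022). Methods for bounded gradients lose logarithmic or doubly logarithmic factors (Cutkosky and Orabona, 2018; Carmon and Hinder, 2022). Jastrzębski (2026) adapts the batch size on smooth problems, given $L$ and a variance bound. Theorem 1 below gives a rate without logarithms and needs no problem constant, horizon, second derivative or bounded gradient.

We borrow suffix averaging from Rakhlin et al. (2012), and the passage from averages to the last iterate from Shamir and Zhang (2013). Our treatment of the dependence between a gradient and its step size follows ideas from AdaGrad analyses (Ward et al., 2019; Faw et al., 2022).

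### 1.4 Assumptions

**Assumption 1.** The function $f$ is $\mu$-strongly convex. There are $L,G\ge0$ such that $\|a-a'\|\le L\|\theta-\theta'\|+G$ for all $\theta,\theta'$ and all $a\in\partial f(\theta)$, $a'\in\partial f(\theta')$.

**Assumption 2 (order $q\ge1$).** The vector $\nabla f_t:=\mathbf E_t[g_t]$ lies in $\partial f(\theta_t)$, and

$$
\big(\mathbf E_t\|g_t-\nabla f_t\|^{2q}\big)^{1/q}\le c_v\|\nabla f_t\|^2+M_v,
$$

with constants that may depend on $q$.

The case $G=0$, $q=1$ is the setting of Balles and Hennig. Taking $G>0$ admits, for example, hinge losses and $\ell_1$ penalties. For mini-batch gradients of a strongly convex finite sum whose individual subgradients grow at most linearly, Assumption 2 holds at every order.

## 2 Why Not the Exact Factors?

The limits of (1) are already visible in one dimension.

**Model Problem.** Let $d=1$ and $g_t=\nabla f_t+\sigma\xi_t$, where $\sigma>0$ and the $\xi_t$ are independent uniform signs.

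**Proposition 1.** *On the model problem, the update (1) behaves as follows.*

*(a) If $f(\theta)=\mu\theta^2/2$, $\alpha\le1/(2\mu)$ and $\theta_1\ne0$, then $\liminf_t t\,\mathbf E[f(\theta_t)]\ge\sigma^2/(16\alpha\mu^2)$.*

*(b) If $f(\theta)=L\theta^2/2$, $\alpha>2/L$ and $|\theta_1|$ is large enough, then $|\theta_t|\to\infty$.*

*(c) If $f(\theta)=|\theta|+\theta^2/2$, with subgradient $1$ at zero, and $\sigma=1/2$, then the iterates converge for no $\alpha>0$.* (Proof in §A.1)

Thus, for $L\ge4\mu$, each step size either permits divergence or has a worst-case constant of at least $L\sigma^2/(32\mu^2)$. No sharper analysis of (1) can remove the condition number.

## 3 Variance Adaptation with Running Means

### 3.1 Two Path-Wise Inequalities

The next two lemmas hold for arbitrary vectors $g_t$. We translate coordinates so that $\theta_*=0$. The first lemma says that the gradient sum cannot become large unless the iterate moves.

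**Lemma 1.** *Let $R_t=\max_{1\le s\le t+1}(s/t)^{2/3}\|\theta_s\|$. Then $\alpha|S_{t,i}|^3\le12\,w_{t,i}R_t$ for all $t$ and $i$.* (Proof in §A.2)

The second is a regret bound in terms of the nonnegative function

$$
\Phi_A(x)=\frac{A^4-4Ax^3+3x^4}{12}=\frac{(A-x)^2(A^2+2Ax+3x^2)}{12}.
$$

**Lemma 2.** *Fix a coordinate and omit its index. For integers $1\le a<e$ and any $A\in\mathbb R$,*

$$
\sum_{s=a+1}^e g_s\theta_s\le\Big[(S_s-A)\theta_{s+1}+\frac{\alpha\Phi_A(S_s)}{w_s}\Big]_{s=a}^{s=e}+2\alpha\,\mathcal E_A(a,e),
$$

*where*

$$
\mathcal E_A(a,e)=\sum_{s=a+1}^e\Big[(A^4+S_{s-1}^4)\Delta_s+(A^2+S_s^2+S_{s-1}^2)\frac{g_s^2}{w_s}\Big].
$$

(Proof in §A.2)

Together, the lemmas bound the average error over a time window by the $4/3$ power of the largest distance to $\theta_*$, times a noise term. Strong convexity bounds the error from below by the squared distance. The gap between these exponents drives convergence for every $\alpha$.

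### 3.2 The Convergence Rate

**Theorem 1.** *Let Assumption 1 hold and let $q\ge1$. If $G=0$, suppose that Assumption 2 holds at order $q$. If $G>0$, suppose that it holds at every order. Then, for all $\alpha>0$, $\varepsilon>0$ and $\theta_1$, the iterates of (2) satisfy*

$$
\mathbf E\Big[\sup_{s\ge t}\|\theta_s-\theta_*\|^{2q}\Big]\in\mathcal O(t^{-q}),\qquad \mathbf E\big[(f(\bar\theta_t)-f_*)^q\big]\in\mathcal O(t^{-q}).
$$

*Moreover,*

$$
\begin{aligned}
\mathbf E\Big[\sup_{s\ge t}(f(\theta_s)-f_*)^q\Big]&\in\mathcal O(t^{-q})&&\text{if }G=0,\\
\mathbf E[f(\theta_t)-f_*]&\in\mathcal O(\log t/t)&&\text{if }G>0.
\end{aligned}
$$

(Proof in §A.3 and §A.4)

For $G=0$ and $q=1$, the assumptions on the problem are exactly those of Balles and Hennig. The true gradient and the condition $\alpha=1/L$ are no longer needed, and the bound controls all later iterates at once.

For comparison in the nonsmooth case, $\log t/t$ is the best dimension-free anytime rate of SGD step size schedules (arXiv:2612.41420). Our bound has this order without using $\mu$, although its constant may depend on $d$.

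### 3.3 The Asymptotic Constant

**Theorem 2.** *Let Assumption 1 hold with $G=0$, and let Assumption 2 hold at every order. Suppose that the conditional variances are $\sigma_{t,i}^2=\sigma_i^2(\theta_t)$, for functions $\sigma_i^2$ continuous at $\theta_*$. Set*

$$
\sigma_*^2=\sum_i\sigma_i^2(\theta_*),\qquad B=\Big(\alpha+\frac1{\alpha\mu^2}\Big)(\sigma_*^2+d\varepsilon^2).
$$

*There is a universal constant $C$ such that, for all $\alpha,\varepsilon>0$, the iterates of (2) satisfy*

$$
\begin{aligned}
\limsup_{t\to\infty}t\,\mathbf E[f(\bar\theta_t)-f_*]&\le CB,\\
\limsup_{t\to\infty}t\,\mathbf E[f(\theta_t)-f_*]&\le CB\log(2+\alpha L).
\end{aligned}
$$

(Proof in §A.5)

To interpret this, take $\varepsilon^2\le\sigma_*^2/d$.

- At $\alpha=1/L$, both constants are $\mathcal O(L\sigma_*^2/\mu^2)$, matching the worst case of the exact factors.
- At $\alpha=1/\mu$, the suffix average attains $\mathcal O(\sigma_*^2/\mu)$. This order is optimal: minimizing $\mu\|\theta-\theta_*\|^2/2$ under Gaussian noise is Gaussian mean estimation, with minimax risk $\sigma_*^2/(2\mu t)$. For the last iterate, the factor $L/\mu$ from Section 2 becomes $\log(2+L/\mu)$.
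- At $\alpha=k/\mu$, the suffix-average bound grows only by a factor of order $k+1/k$. In contrast, SGD with steps $k/(\mu t)$ slows to $t^{-2k}$ on that quadratic when $k<1/2$.

## 4 Conclusion

Running means turn SVAG into an implementable method whose guarantees exceed those of its idealization. They remove the step size limit, allow nonsmooth objectives, and eliminate the polynomial dependence of the best constant on the condition number.

These are long-run guarantees. The constants in Theorem 1 depend on all parameters, including $d$ and $\varepsilon$, and can be very large when $\alpha L\gg1$. The optimal constant in Theorem 2 requires $\alpha$ of order $1/\mu$. We make no claim about $\varepsilon=0$, moving averages with fixed $\beta<1$, or momentum.

# Supplementary Material

## A Mathematical Details

Throughout, $\theta_*=0$ and $f_*=0$. We write $X_t=O_*(t^k)$ if $\|X_t\|_p=\mathcal O(t^k)$ for every finite $p$, and define $o_*$ likewise. For vectors, this applies to each coordinate. By Hölder's and Jensen's inequalities, these orders multiply and are preserved by conditional expectation.

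### A.1 Limits of the Exact Factors

*Proof of Proposition 1.* (a) Put $x_t=\mu\theta_t/\sigma$ and $k=\alpha\mu\le1/2$. Then

$$
x_{t+1}=x_t(1-k\omega_t),\qquad \omega_t=\frac{x_t(x_t+\xi_t)}{1+x_t^2}\le\frac{1+\sqrt2}2,
$$

and $\mathbf E_t\omega_t=\mathbf E_t\omega_t^2=x_t^2/(1+x_t^2)$. For $z\le0.61$,

$$
(1-z)^{-2}=1+2z+z^2\frac{3-2z}{(1-z)^2}\le1+2z+12z^2 .
$$

Hence $\mathbf E_t[x_{t+1}^{-2}]\le x_t^{-2}+8k$. Jensen's inequality gives $\mathbf E[x_t^2]\ge(x_1^{-2}+8kt)^{-1}$, and $f(\theta_t)=\sigma^2x_t^2/(2\mu)$.

(b) The same recursion holds with $L$ in place of $\mu$, so $k>2$. For both values of $\xi_t$, we have $\omega_t\to1$ as $|x_t|\to\infty$. Beyond some threshold, every step therefore multiplies $|x_t|$ by at least a fixed factor greater than one.

(c) Here $|\nabla f_t|\ge1$, so $\gamma_t\ge4/5$ and $|g_t|\ge1/2$. Every step has length at least $2\alpha/5$. ∎

### A.2 The Path-Wise Inequalities

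*Proof of Lemma 1.* Omit the coordinate index and assume by symmetry that $S_t>0$. Let $j$ be the smallest index with $S_j,\dots,S_t>0$, so that $S_{j-1}\le0$. For $j\le s\le t$, convexity of $x\mapsto x_+^3$ gives

$$
(S_s)_+^3-(S_{s-1})_+^3\le3S_s^2g_s=\frac{3w_s}\alpha(\theta_s-\theta_{s+1}).
$$

Summation by parts yields

$$
\frac{\alpha S_t^3}{3w_t}\le\sum_{s=j}^t\pi_s\theta_s-\theta_{t+1},
$$

where $\pi_j=w_j/w_t$ and $\pi_s=(w_s-w_{s-1})/w_t$ for $s>j$.

The $\pi_s$ form a probability distribution with cumulative sums $w_s/w_t\le s/t$. Under this distribution, $s/t$ stochastically dominates a uniform variable on $[0,1]$. Thus $\sum_s\pi_s(t/s)^{2/3}\le\int_0^1x^{-2/3}dx=3$, and the right-hand side is at most $4R_t$. ∎

*Proof of Lemma 2.* Since $\Phi_A'(x)=x^2(x-A)$, the update gives

$$
g_s\theta_s=(S_s-A)\theta_{s+1}-(S_{s-1}-A)\theta_s+\alpha\Phi_A'(S_s)g_s/w_s .
$$

We have $\Phi_A''(x)\le4x^2+A^2$, so Taylor's theorem gives

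$$
\Phi_A'(S_s)g_s\le\Phi_A(S_s)-\Phi_A(S_{s-1})+2(A^2+S_s^2+S_{s-1}^2)g_s^2 .
$$

Also,

$$
\frac{\Phi_A(S_s)-\Phi_A(S_{s-1})}{w_s}=\frac{\Phi_A(S_s)}{w_s}-\frac{\Phi_A(S_{s-1})}{w_{s-1}}+\Phi_A(S_{s-1})\Delta_s .
$$

Use $\Phi_A(x)\le(A^4+x^4)/2$ in the last term and sum over $s$. ∎

### A.3 Convergence with Running Means

In §A.3 and §A.4, $C$ may depend on all fixed parameters, but not on time. The assumptions imply

$$
\begin{gathered}
\|\nabla f_t\|\le L\|\theta_t\|+G,\qquad (\mathbf E_t\|g_t\|^{2q})^{1/q}\le C(1+\|\theta_t\|^2),\\
\tfrac\mu2\|\theta_t\|^2\le f(\theta_t)\le\nabla f_t^T\theta_t-\tfrac\mu2\|\theta_t\|^2 .
\end{gathered} \tag{4}
$$

Since $\|u_t\|\le\|g_t\|$, induction shows that all iterates and gradients have finite moments of order $2q$.

We use three standard inequalities for $p\ge1$ (Burkholder, 1973). For nonnegative adapted $U_s$, the dual Doob inequality and the Burkholder–Rosenthal inequality give, respectively,

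$$
\Big\|\sum\mathbf E_sU_s\Big\|_p\le C_p\Big\|\sum U_s\Big\|_p,\qquad \Big\|\sum U_s\Big\|_p\le C_p\Big\|\sum(\mathbf E_sU_s^p)^{1/p}\Big\|_p. \tag{5}
$$

The Burkholder–Davis–Gundy (BDG) inequality states that $\|\max_k|\sum_{s\le k}D_s|\|_p\le C_p\|(\sum D_s^2)^{1/2}\|_p$ for martingale differences $D_s$. Combine it with Hölder's inequality and the first part of (5). For predictable vectors $a_s$ and adapted vectors $z_s$, this gives

$$
\Big\|\max_k\Big|\sum_{s\le k}a_s^T(z_s-\mathbf E_sz_s)\Big|\Big\|_p\le C\,\big\|\max_s\|a_s\|\big\|_{p_1}\Big\|\Big(\sum_s\|z_s\|^2\Big)^{1/2}\Big\|_{p_2} \tag{6}
$$

whenever $1/p_1+1/p_2=1/p$ and $2\le p_2<\infty$.

We first bound the bias caused by having the current gradient in the denominator.

**Lemma 3.** *Let $\mathbf EX=m$, $\mathbf EX^2=\tau^2$, $W>0$ and $p=\mathbf E[X^2/(W+X^2)]$. Then*

$$
-m\,\mathbf E\Big[\frac X{W+X^2}\Big]\le2p\min\Big\{\frac{\tau^2}W,\frac\tau{\sqrt W}\Big\}.
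$$

*Proof.* Put $k=\mathbf E[X^3/(W+X^2)]$. Cauchy–Schwarz gives $k^2\le\tau^2p$. The left-hand side equals $-m(m-k)/W\le k^2/(4W)$, which settles the case $\tau^2\le W$.

Cauchy–Schwarz also gives $m^2\le p(W+\tau^2)$ and $(\mathbf E[X/(W+X^2)])^2\le p/W$. Multiplying these settles the case $\tau^2>W$. ∎

Define

$$
N_t=\frac1t\Big(\sum_iV_{t,i}\Big)^{1/2},\qquad r_t=\|R_t\|_{2q},\qquad \nu_t=\|N_t\|_{2q}.
$$

Let $n$ be a power of two, $b=4n$ and $I=\{n+1,\dots,b\}$. We abbreviate $R_b,N_b,r_b,\nu_b$ to $R,N,r,\nu$, and put $\Lambda=(r+\nu)^{2/3}\nu^{1/3}$.

**Lemma 4.** *Under Assumption 1 and Assumption 2 at order $q$, for every integer $1\le h\le n$,*

$$
\Big\|\sum_{s\in I}f(\theta_s)\Big\|_q\le Cn\Lambda^2, \tag{7}
$$

$$
\Big\|\max_{2n\le e\le b}f(\theta_{e+1})\Big\|_q\le C\frac nh\Lambda^2+C(r+\nu+G\sqrt h)\Lambda. \tag{8}
$$

*Proof.* We have $\|\theta_s\|\le3R$ for $n\le s\le b+1$, and $R_s\le3R$ for $n\le s\le b$. In each coordinate, Lemma 1 and comparison with an integral give

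$$
|S_s|\le C(w_sR)^{1/3}\quad(n\le s\le b),\qquad \sum_{s\in I}g_s^2V_s^{k-1}\le\frac{V_b^k}k\le\frac{(bN)^{2k}}k\quad(0<k\le1). \tag{9}
$$

For (7), apply Lemma 2 with $A=0$, $a=n$ and $e=b$. The boundary terms are at most $CR^{4/3}w_b^{1/3}\le CnR^{4/3}N^{2/3}$. The two parts of $\mathcal E_0$ are at most

$$
CR^{4/3}\sum_{s\in I}\frac{w_s-w_{s-1}}{w_s^{2/3}}\le CnR^{4/3}N^{2/3}
\quad\text{and}\quad
\frac{CR^{2/3}}{n^{1/3}}\sum_{s\in I}\frac{g_s^2}{V_s^{1/3}}\le CnR^{2/3}N^{4/3}.
$$

By (4), $f(\theta_s)\le g_s^T\theta_s-(g_s-\nabla f_s)^T\theta_s$. By (6), the sum of the last terms has $L^q$ norm at most $Cnr\nu$. Hölder's inequality now gives (7).

For (8), integrating Assumption 1 along a step gives

$$
f(\theta_{s+1})\le f(\theta_s)-\alpha\nabla f_s^Tu_s+\tfrac{L\alpha^2}2\|u_s\|^2+G\alpha\|u_s\|. \tag{10}
$$

Split $u_s=u_s'+u_s''$, where $u_s'=S_{s-1}^2g_s/w_s$ and $u_s''=(S_s+S_{s-1})g_s^2/w_s$. By (9) with $k=1/3$,

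$$
\sum_{s\in I}\big(\|u_s\|^2+\|u_s'\|^2\big)\le CR^{4/3}N^{2/3},\qquad \sum_{s\in I}\|u_s''\|\le CR^{1/3}N^{2/3}.
$$

Sum (10) over a subinterval of $I$ of length at most $h$. Each of the following contributions is bounded, simultaneously for all such subintervals, by a random variable with the stated $L^q$ norm.

- The quadratic terms contribute $C\Lambda^2$.
- The terms $G\alpha\|u_s\|$ contribute $CG\sqrt h\,\Lambda$, by Cauchy–Schwarz.
- The terms $\nabla f_s^Tu_s''$ contribute $C(r+G)\Lambda$.
- The terms $\nabla f_s^T(u_s'-\mathbf E_su_s')$ contribute $C(r+G)\Lambda$, by (6).

It remains to bound $-\nabla f_s^T\mathbf E_su_s'$ from above. Apply Lemma 3 conditionally, with $X=g_{s,i}$ and $W=V_{s-1,i}+\varepsilon^2\ge\varepsilon^2n$. Here $\tau\le C(1+R)$. Also $W^{-1/2}\le CN$, because $N\ge\varepsilon/\sqrt b$. Use the first entry of the minimum when $R\le1$ and the second otherwise. The minimum is then at most $C(R+N)/\sqrt W$, so

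$$
-\nabla f_{s,i}\,\mathbf E_su_{s,i}'\le C(R+N)\,\mathbf E_sU_{s,i},\qquad U_{s,i}=\frac{S_{s-1,i}^2\,g_{s,i}^2}{w_{s,i}\sqrt W}.
$$

Since $V_{s-1,i}\le W\le V_{s,i}$, (9) yields

$$
\sum_{s\in I}U_{s,i}\le Cn^{-1/3}R^{2/3}\sum_{s\in I}g_{s,i}^2V_{s,i}^{-5/6}\le CR^{2/3}N^{1/3}.
$$

By Hölder's inequality and (5) with $p=2q$, these terms contribute $C(r+\nu)\Lambda$.

Finally, given $e$, start the summation at an index in $(e-h,e]$ where $f(\theta_s)$ is smallest. That value is at most $h^{-1}\sum_{s\in I}f(\theta_s)$, so (7) completes the proof. ∎

*Proof of Theorem 1, except for the logarithmic bound.*

**Step 1: a preliminary bound.** Since $2^{-4/3}<0.4$, the definition of $R_b$ gives

$$
R_b^2\le0.4\,R_{b/2}^2+2\max_{2n\le e\le b}\|\theta_{e+1}\|^2. \tag{11}
$$

Take $L^q$ norms and insert (4) and (8). Apply Young's inequality so that the resulting multiples of $r_b^2$ total at most $0.1\,r_b^2$. This gives

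$$
r_b^2\le\tfrac49r_{b/2}^2+C(n/h)^3\nu_b^2+CG^{3/2}h^{3/4}\nu_b^{1/2}. \tag{12}
$$

Put $c_b=b\nu_b^2$, and let $c_b^*$ be one plus the maximum of $c_j$ over powers of two $j\le b$. With $h=\lceil n^{5/6}\rceil$, the last two terms of (12) are at most $Cb^{3/8}c_b^*$. Iterating gives

$$
r_b^2\le Cb^{3/8}c_b^*,\qquad\text{and hence}\qquad \Lambda^2\le Cb^{-1/12}c_b^*.
$$

Now $b^2\nu_b^2=\|\sum_iV_{b,i}\|_q$. Bounding its increment from $b/2$ to $b$ with (4), (5) and (7) gives

$$
c_b\le\tfrac12c_{b/2}+C+C\Lambda^2\le\big(\tfrac12+Cb^{-1/12}\big)c_b^*+C .
$$

If $c_b$ were unbounded, this would fail at a sufficiently large record value. Consequently,

$$
\nu_b^2\le C/b,\qquad r_b^2\le Cb^{3/8},\qquad \Big\|\sum_{s\le b}\|\theta_s\|^2\Big\|_q\le Cb^{11/12}, \tag{13}
$$

where the last bound follows by summing (7) over dyadic windows.

The next two steps show that, for large $b$,

$$
r_b^2\le\tfrac49r_{b/2}^2+C/b. \tag{14}
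$$

**Step 2: the smooth case.** If $G=0$, then (14) follows from (13) and from (12) with $h=n$.

**Step 3: the nonsmooth case.** Now (13) holds at every order. Thus $\|g_s\|^2=O_*(s^{3/8})$. By BDG, the martingale $\sum_s(\|g_s\|^2-\mathbf E_s\|g_s\|^2)$ has maximal absolute value $O_*(b^{7/8})$ up to time $b$. Together with (4) and (13), this gives a random variable $T_b=O_*(b^{11/12})$ such that

$$
\sum_{s\in J}\|g_s\|^2\le C|J|+T_b\quad\text{for all intervals }J\subseteq[1,b].
$$

Fix a negative power of two $\eta$, take $n$ large, and set $h=\eta n$. Until $\eta$ is chosen below, $C$ does not depend on it. Let $\Omega=\{T_b\le h\}$. By Markov's inequality, $\mathbf P[\Omega^c]$ decays faster than any power of $n$. Hence (13) at order $2q$ gives $\|nR^2\mathbf 1_{\Omega^c}\|_q\to0$.

Define

$$
Z=1+(\sqrt nR)^{1/3},\qquad \Theta=\sum_{s\in I}\|\theta_s\|^2,\qquad M=\max_{k\in I}\Big|\sum_{s=n+1}^k(g_s-\nabla f_s)^T\theta_s\Big|.
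$$

Given $e\in[2n,b]$, choose $a\in[e-h,e-1]$ to minimize $\|\theta_{a+1}\|$. Then $n\|\theta_{a+1}\|^2\le\Theta/\eta$. On $\Omega$, in each coordinate and for $a\le s\le e$,

$$
\varepsilon^2n^2\le w_s\le Cn^2,\quad |S_s|\le C\sqrt nZ,\quad \frac1{w_a}-\frac1{w_e}\le\frac{C\eta}{n^2},\quad \sum_{j=a+1}^eg_j^2\le C\eta n. \tag{15}
$$

Apply Lemma 2 in each coordinate with $A=S_{e,i}$. Random choices of $a$ and $A$ are allowed because the lemma is path-wise. By (15), its error term is at most $C\eta Z^4$. Since $\nabla f_s^T\theta_s\ge0$, its left-hand sides sum to at least $-2M$. Therefore

$$
\alpha\sum_i\frac{\Phi_{S_{e,i}}(S_{a,i})}{w_{a,i}}\le CZ\sqrt n\|\theta_{a+1}\|+2M+C\eta Z^4. \tag{16}
$$

Summing (3) and using (15) also gives

$$
\Big\|\theta_{e+1}-\theta_{a+1}+\frac{\alpha(S_e^3-S_a^3)}{3w_a}\Big\|\le\frac{C\eta Z^3}{\sqrt n}. \tag{17}
$$

The factorization of $\Phi_A$ shows that $\Phi_A(x)\ge(A-x)^2(A^2+x^2)/24$. Hence $(A^3-x^3)^2\le54(A^2+x^2)\Phi_A(x)$. Combining this with (15)–(17), we find on $\Omega$ that

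$$
\begin{aligned}
n\|\theta_{e+1}\|^2&\le C\big(n\|\theta_{a+1}\|^2+Z^3\sqrt n\|\theta_{a+1}\|+Z^2M+\eta Z^6\big)\\
&\le C\big(\eta Z^6+\eta^{-2}\Theta+Z^2M\big).
\end{aligned}
$$

The last expression does not depend on $e$.

Put $x=1+\sqrt n\,r$. Then $\|Z^6\|_q\le Cx^2$, and $\|\Theta\|_q\le Cx^{4/3}$ by (7) and (13). Applying (6) with $(p_1,p_2)=(2q,6q)$, and (13) at order $3q$, gives $\|M\|_{3q/2}\le Cx$. Thus $\|Z^2M\|_q\le\|Z^2\|_{3q}\|M\|_{3q/2}\le Cx^{5/3}$. Inserting these bounds in (11) yields

$$
nr_b^2\le0.4\,nr_{b/2}^2+C\eta x^2+C\eta^{-2}x^{5/3}+o(1).
$$

Choose $\eta$ small and apply Young's inequality to obtain (14).

**Step 4: conclusion.** By (14), $br_b^2\le\frac89(b/2)r_{b/2}^2+C$, so $r_b^2\le C/b$. Summing over dyadic blocks gives $\|\sup_{s\ge t}\|\theta_s\|^2\|_q\le C/t$. If $G=0$, the bound on function values follows from $f(\theta)\le L\|\theta\|^2/2$.

Finally, $n\Lambda^2\le C$. For $t\ge2$, the interval $(t/2,t]$ lies in one window $I$. Convexity and (7) therefore give $\|f(\bar\theta_t)\|_q\le C/t$. ∎

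### A.4 The Last Iterate

Suppose that Assumption 2 holds at every order. By §A.3 and Lemma 1,

$$
\theta_t=O_*(t^{-1/2}),\qquad g_t=O_*(1),\qquad S_t=O_*(t^{1/2}),\qquad \Delta_t=O_*(t^{-3}). \tag{18}
$$

Fix $t\ge2$. Write $F_s=\mathbf E[f(\theta_s)]$, and let $\bar F_k$ be the mean of $F_{t-k+1},\dots,F_t$. The next lemma uses the averaging argument of Shamir and Zhang (2013).

**Lemma 5.** *Let $1\le h\le\lceil t/2\rceil$ and $K\ge0$. Suppose that*

$$
2\alpha\,\mathbf E\sum_i\mathcal E_{S_{t,i}}(t-k,t)\le\frac{Kk}t\qquad\text{for }h<k\le\lceil t/2\rceil,
$$

*where the $i$-th error term is taken in coordinate $i$. Then $\bar F_h\le\bar F_{\lceil t/2\rceil}+K(1+\log(t/h))/t$.*

*Proof.* Set $a=t-k$. Lemma 2 with $A=S_{t,i}$ gives

$$
\sum_{s=a+1}^tg_s^T(\theta_s-\theta_{a+1})\le2\alpha\sum_i\mathcal E_{S_{t,i}}(a,t).
$$

Taking expectations and using convexity, we get $\bar F_k\le F_{t-k+1}+K/t$. Since $(k-1)\bar F_{k-1}=k\bar F_k-F_{t-k+1}$, it follows that $\bar F_{k-1}\le\bar F_k+K/(t(k-1))$. Sum over $k$. ∎

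*End of the proof of Theorem 1.* By (18) and $w_s\ge\varepsilon^2s^2$, every summand of these error terms has expectation at most $C/t$. Also $\bar F_{\lceil t/2\rceil}\le C/t$ by (7). Lemma 5 with $h=1$ gives $F_t\in\mathcal O(\log t/t)$. ∎

### A.5 The Asymptotic Constant

*Proof of Theorem 2.* Here $C$ is universal, while asymptotic remainders may depend on all parameters. Put

$$
\sigma_i^2=\sigma_i^2(\theta_*),\qquad \bar\sigma^2=\sigma_*^2+d\varepsilon^2,\qquad \rho_i=\frac{\sigma_i^2}{\sigma_i^2+\varepsilon^2},\qquad \hat v_t=\frac{V_t}t\ge\varepsilon^2.
$$

By (18) and continuity, $\mathbf E_tg_{t,i}^2=\sigma_i^2+o_*(1)$. Averaging and BDG then give $\hat v_{t,i}=\sigma_i^2+\varepsilon^2+o_*(1)$. Since $w_{t+1}-w_t=V_{t+1}+t(g_{t+1}^2+\varepsilon^2)$, we obtain

$$
\mathbf E_{t+1}[w_t\Delta_{t+1}]=\frac{2+o_*(1)}t,\qquad \mathbf E_{t+1}\Big[\frac{g_{t+1}^2}{w_{t+1}}\Big]=\frac{\rho+o_*(1)}{t^2}. \tag{19}
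$$

**Step 1: two drift identities.** Rescale by setting

$$
z_t=\frac{S_t}{\sqrt t},\qquad x_t=\sqrt t\,\theta_{t+1},\qquad Y_t=\sqrt t\,y_t=x_t+\frac{\alpha z_t^3}{3\hat v_t}.
$$

All three are $O_*(1)$. Let $Q_t=\mathbf E\sum_iz_{t,i}^4/\hat v_{t,i}$.

By (3) and (19), the increment $y_{t+1}-y_t$ is $O_*(t^{-3/2})$. Its conditional mean is $t^{-3/2}(-2(Y_t-x_t)-\alpha\rho z_t+o_*(1))$. Therefore

$$
t\,\mathbf E\big[\|Y_{t+1}\|^2-\|Y_t\|^2\big]=\mathbf E\big[-3\|Y_t\|^2+4Y_t^Tx_t-2\alpha Y_t^T(\rho z_t)\big]+o(1). \tag{20}
$$

Next, let $D_t=S_t^T\theta_{t+1}+\frac\alpha4\sum_iS_{t,i}^4/w_{t,i}$. Expanding the fourth power gives

$$
D_{t+1}-D_t=g_{t+1}^T\theta_{t+1}-\alpha\sum_i\Big[\frac{S_{t,i}^4\Delta_{t+1,i}}4+\frac{3S_{t,i}^2g_{t+1,i}^2}{2w_{t+1,i}}\Big]+O_*(t^{-3/2}).
$$

By (19),

$$
t\,\mathbf E[D_{t+1}-D_t]=t\,\mathbf E[\nabla f_{t+1}^T\theta_{t+1}]-\frac\alpha2Q_t-\frac{3\alpha}2\mathbf E\sum_i\rho_iz_{t,i}^2+o(1). \tag{21}
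$$

**Step 2: a potential that does not involve $L$.** Put $\lambda=\min\{\mu,1/\alpha\}/10$, and define

$$
P_t=\lambda\,\mathbf E[\|x_t\|^2+\|Y_t\|^2],
$$

$$
\Psi_t=\mathbf E[\lambda\|Y_t\|^2-D_t]=\mathbf E[\lambda\|Y_t\|^2-z_t^TY_t]+\frac\alpha{12}Q_t .
$$

The integrand on the right of (20) is at most $-\|Y_t\|^2+4\|x_t\|^2+\alpha^2\|z_t\|^2$. By (4), $t\,\nabla f_{t+1}^T\theta_{t+1}\ge tf(\theta_{t+1})+5\lambda\|x_t\|^2$. Hence (20) and (21) give

$$
t(\Psi_{t+1}-\Psi_t)\le-tF_{t+1}-P_t+\frac\alpha2Q_t+2\alpha\,\mathbf E\|z_t\|^2+o(1). \tag{22}
$$

Take $t$ large enough that $\mathbf E\sum_i\hat v_{t,i}\le2\bar\sigma^2$. The formula for $Y_t-x_t$ gives $\mathbf E\sum_iz_{t,i}^6/\hat v_{t,i}^2\le18P_t/(\lambda\alpha^2)$. We also have $\bar\sigma^2/(\alpha\lambda^2)\le100B$. Hölder's inequality and the bound $2z^2\le z^4/v+v$ therefore yield

$$
\alpha Q_t\le CP_t^{2/3}B^{1/3},\qquad \alpha\,\mathbf E\|z_t\|^2\le\frac\alpha2Q_t+B. \tag{23}
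$$

Two applications of the arithmetic–geometric mean inequality give

$$
|z_t^TY_t|\le\lambda\|Y_t\|^2+\sum_i\Big[\frac{\alpha z_{t,i}^4}{24\hat v_{t,i}}+\frac{3\hat v_{t,i}}{8\alpha\lambda^2}\Big].
$$

With (23) and Young's inequality, this shows that

$$
\frac\alpha{24}Q_t-CB\le\Psi_t\le3P_t+CB. \tag{24}
$$

By (23), the last three terms of (22) total at most $P_t/2+CB$ for large $t$. Using (24), we conclude that

$$
t(\Psi_{t+1}-\Psi_t)\le-tF_{t+1}-\Psi_t/6+CB. \tag{25}
$$

Since $\sum_t1/t=\infty$, this implies $\limsup_t\Psi_t\le CB$. By (23) and (24), for large $t$,

$$
|\Psi_t|+\alpha Q_t+\alpha\,\mathbf E\|z_t\|^2\le CB. \tag{26}
$$

Divide (25) by $t$ and sum to obtain $\sum_{t/2<s\le t}F_s\le CB$. Convexity proves the claim for $\bar\theta_t$.

**Step 3: shortening the average.** Let $h=\lceil t/(2+\alpha L)\rceil$, $h<k\le\lceil t/2\rceil$ and $a=t-k$. In each coordinate, the terms of $\mathcal E_{S_t}(a,t)$ that contain $A=S_t$ total at most

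$$
S_t^4\Big(\frac1{w_a}-\frac1{w_t}\Big)+S_t^2\,\frac{V_t-V_a}{w_a}\le\frac{Ck}t\Big(\frac{z_t^4}{\hat v_t}+z_t^2\Big)+o_*(1).
$$

The norms of the remainder vanish uniformly in $k$, because $\hat v_s$ converges in every $L^p$. By (19), the other terms at time $s$, summed over coordinates, have expectation at most $C(Q_{s-1}+\mathbf E\|z_{s-1}\|^2+o(1))/t$.

Since $k/t$ is bounded away from zero, (26) shows that Lemma 5 applies with $K=CB$ for large $t$. Thus

$$
\bar F_h\le CB\log(2+\alpha L)/t. \tag{27}
$$

**Step 4: the final $h$ steps.** Fix a coordinate. Put $W=V_t+\varepsilon^2$, $m=\nabla f_{t+1}=O_*(t^{-1/2})$ and $\tau^2=\mathbf E_{t+1}g_{t+1}^2$. By (18),

$$
u_{t+1}=\frac{S_t^2g_{t+1}+2S_tg_{t+1}^2}{(t+1)W}+O_*(t^{-2}).
$$

Completing the square gives $S_t^2m^2+2S_tm\tau^2\ge-\tau^4$. Summing over coordinates, we obtain

$$
-\mathbf E[\nabla f_{t+1}^Tu_{t+1}]\le(\bar\sigma^2+o(1))/t^2.
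$$

By (19), we also have $\mathbf E\|u_{t+1}\|^2\le(Q_t+o(1))/t^2$. Inserting both bounds and (26) into (10) gives

$$
F_{s+1}-F_s\le C(1+\alpha L)B/s^2
$$

for large $s$. Hence

$$
F_t\le\bar F_h+Ch(1+\alpha L)B/t^2\le\bar F_h+CB/t .
$$

Together with (27), this proves the claim for $\theta_t$. ∎
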